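\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{Mamba Recall via Random Signs:\\ A Short Proof of the Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Query Associative Recall (MQAR) asks a sequence model to read $N_f$ key-value pairs over a vocabulary of size $V$, and then to return the value of each queried key. Koren, Ben-Kish, Giryes, Wolf and Zimerman state that a simplified Mamba layer with embedding size $D$ and state size $N$ does so with high probability when $ND=O(N_f\log V)$. This paper gives a short, elementary proof of their theorem. We embed tokens as random sign vectors and treat keys and values in turn. The key embeddings produce a single crosstalk vector, which we bound in two norms. Hoeffding's inequality over the value embeddings then finishes the proof. The argument has explicit constants, accounts for random padding, and covers all queries at once. It uses no Johnson--Lindenstrauss lemma, normal approximation or extreme-value estimate. The same crosstalk bound also yields their predicted recall curve as a rigorous lower bound when $\log^2N_f\ll N\ll D\le N_f$.
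\end{abstract}

\section{Introduction}
A Transformer can look up any earlier token in its cache, whereas Mamba~\citep{mamba} must answer from a state whose size is fixed in advance. The MQAR task~\citep{zoology} measures how much such a state can hold. For a simplified Mamba layer, the main theorem of Koren et al.~\citep[Thm.~3.2]{koren} says that $ND=O(N_f\log V)$ suffices to recall $N_f$ facts with high probability. A companion statement~\citep[Thm.~4.2]{koren} estimates the probability of success by a normal distribution function.

Their analysis expands each logit into products of a key error and a value error. Two nested Johnson--Lindenstrauss (JL) embeddings bound each product by $O(\log V/\sqrt{ND})$. Even with square-root cancellation, this bound leads to $N_f\log^2V$. To reach a single logarithm, they compute Gram-matrix statistics for three classes of logits, approximate the logits by independent Gaussians, and replace the largest competitor by its typical value. The errors in these approximations are not estimated.

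In this paper, we sum over the keys first. A query then retrieves the one-hot vector of its answer plus a \emph{crosstalk} vector, which does not depend on the value embeddings. Once this vector is fixed, the error in every logit is a weighted sum of independent signs. All value logits are treated alike, and their dependence on one another plays no role.

\textbf{Our main contributions} are (1) a complete proof of the main theorem of~\citep{koren} in about a page, whose only quoted tool is the bounded differences inequality, and (2) a finite-size form of the recall curve, derived from the same lemma.

\paragraph{Paper roadmap.}
Sec.~\ref{sec:background} defines the task and the model, and Sec.~\ref{sec:circuit} sets the weights. The results then come in three steps:
\begin{enumerate}
\item The crosstalk has small entries and squared norm $O(N_f/N)$ (Lem.~\ref{lem:crosstalk}).
\item Hence $ND=O(N_f\log V)$ suffices to answer every query (Thm.~\ref{thm:main}).
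\item Keeping the leading constant gives the recall curve (Thm.~\ref{thm:curve}).
\end{enumerate}
The proof of the main theorem ends with the second step.

\section{Background \& Related Work}\label{sec:background}

\paragraph{Associative Recall.}
Associative Recall (AR)~\citep{ba} and its multi-query version~\citep{zoology} are standard tests of recurrent memory. Huang et al.~\citep{huang} solve MQAR with a Mamba layer that compresses values but keeps a state coordinate for every key. The closest work to ours is that of Koren et al.~\citep{koren}, who compress both. We use their copy-and-shift circuit and their idea of placing keys and values in orthogonal subspaces~\citep[App.~F.3]{koren}. We assume none of their results.

\paragraph{Outer-product memories.}
The state of this circuit is a correlation matrix memory~\citep{kohonen}. For a one-to-one table of $n$ pairs embedded at random in $\R^d$, Nichani et al.~\citep{nichani} show that $d^2\ge n\,\mathrm{polylog}\,n$ suffices. Barnfield et al.~\citep{barnfield} improve this to $d^2\ge(8+\epsilon)n\log n$ for Gaussian embeddings. They also give an exact representation of the scores of one query, which anticipates the Gaussian step in our Sec.~\ref{sec:laws}. Frady et al.~\citep{frady} derive recall curves for superposed codes by normal approximation, and Lee et al.~\citep{lee} prove such a curve for rank-truncated outer-product memories. MQAR adds a feature that these settings lack: padding writes extra pairs, which reuse stored keys and may repeat values.

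\paragraph{Sketching.}
Estimating a coordinate of a vector from its random sign projections is a classical streaming technique~\citep{ams,ccf}, and our decoding step is an instance of it. Thomas et al.~\citep{thomas} and Clarkson et al.~\citep{clarkson} use similar concentration arguments to decode sets and key-value bundles from random codes. Our contribution is the reduction of the Mamba theorem to this step through Lem.~\ref{lem:crosstalk}.

\paragraph{Multi-Query Associative Recall (MQAR).}
The vocabulary $\mathcal V$ consists of $V/2$ keys $\mathcal V_k$ and $V/2$ values $\mathcal V_v$. As in~\citep[Sec.~2 and App.~F.3]{koren}, a prompt of length $L=4N_f$ has the form
\[
k_1\,v_1\;\cdots\;k_{N_f}\,v_{N_f}\;\;q_1\,r_1\;\cdots\;q_{N_f}\,r_{N_f}.
\]
The keys $k_i$ are distinct, as are the values $v_i$, so $N_f\le V/2$. The queries $q_i$ list the keys in some order, and the \emph{answer} $a_i$ is the value paired with $q_i$ in the first half. The facts and the query order may follow any distribution. The padding tokens $r_i$ are uniform in $\mathcal V$, independent of each other and of the rest. Query $q_j$, at position $t=2N_f+2j-1$, is answered correctly if $a_j$ has the strictly largest logit there. AR is the same task, stopped at $q_1$.

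\paragraph{Mamba.}
We use the \emph{single-layer simplified Mamba} of~\citep[Alg.~1]{koren}, with $\mathrm{expand}=2$ and $D_{\mathrm{conv}}=2$. Given one-hot tokens $x_t\in\R^V$, and starting from $x_0=0$ and $h_0=0$, it computes logits $y_t\in\R^V$ by
\begin{equation}\label{eq:model}
\begin{gathered}
\hat x_t=\mathrm{diag}(W^0_{\mathrm{conv}})P_{\mathrm{in}}Ex_{t-1}+\mathrm{diag}(W^1_{\mathrm{conv}})P_{\mathrm{in}}Ex_t,\\
h_t=h_{t-1}+\hat x_t(S_B\hat x_t)^\top,\qquad y_t=E^\top P_{\mathrm{out}}\,h_t\,S_C\hat x_t.
\end{gathered}
\end{equation}
The weights are $E\in\R^{D\times V}$, $P_{\mathrm{in}},P_{\mathrm{out}}^\top\in\R^{2D\times D}$, $W^0_{\mathrm{conv}},W^1_{\mathrm{conv}}\in\R^{2D}$ and $S_B,S_C\in\R^{N\times2D}$.

\paragraph{Bounded differences.}
Let $f$ be a function of independent random variables, and suppose that changing the $i$th variable changes $f$ by at most $\Delta_i$. Then for $\theta>0$~\citep{mcdiarmid},
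\begin{equation}\label{eq:bd}
\Pr[f\ge\Ex f+\theta]\le\exp\bigl(-2\theta^2/\textstyle\sum_i\Delta_i^2\bigr).
\end{equation}
For a weighted sum of independent uniform signs $\sigma_i$, this gives Hoeffding's inequality,
\begin{equation}\label{eq:hoeffding}
\Pr\bigl[\,|\textstyle\sum_i\alpha_i\sigma_i|\ge\theta\,\bigr]\le2\exp\bigl(-\theta^2/(2\textstyle\sum_i\alpha_i^2)\bigr).
\end{equation}
All logarithms are natural.

\section{Solving MQAR with Random Signs}\label{sec:main}

\subsection{The Recall Circuit}\label{sec:circuit}

\paragraph{Weights.}
Put $d=D-N$. Embed each key $k$ as $(u_k,0)$ and each value $v$ as $(0,w_v)$, where the \emph{codes}
\[
u_k\in\{\pm N^{-1/2}\}^N,\qquad w_v\in\{\pm d^{-1/2}\}^d
\]
are independent and uniform. With $F=(I_N\mid0)\in\R^{N\times D}$, set
\[
\begin{gathered}
P_{\mathrm{in}}=\begin{pmatrix}I_D\\I_D\end{pmatrix},\qquad
W^0_{\mathrm{conv}}=\begin{pmatrix}1_D\\0_D\end{pmatrix},\qquad
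W^1_{\mathrm{conv}}=\begin{pmatrix}0_D\\1_D\end{pmatrix},\\
S_B=(F\mid0),\qquad S_C=(0\mid F),\qquad P_{\mathrm{out}}=(0\mid I_D-F^\top F).
\end{gathered}
\]
We use one property of the codes, which is seen by conditioning on the chosen code:
\begin{itemize}
\item[$(*)$] The inner products of a chosen key code with the other key codes are independent, and each is an average of $N$ independent uniform signs. The same holds for value codes, with $d$ in place of $N$.
\end{itemize}

\paragraph{Output.}
These weights give $\hat x_\tau=(Ex_{\tau-1},Ex_\tau)$. Since $S_B$ keeps only the key part of the previous token and $P_{\mathrm{out}}$ only the value part of the current one,
\[
P_{\mathrm{out}}h_t=\sum_{(k,v)}\begin{pmatrix}0\\w_v\end{pmatrix}u_k^\top,
\]
where the sum runs over all occurrences, up to time $t$, of a key directly followed by a value. At query $q_j$, these are the facts $(q_i,a_i)$ and the pairs $(q_i,r_i)$ with $i<j$ and $r_i\in\mathcal V_v$. Also $S_C\hat x_t=u_{q_j}$. Hence all key logits are zero, and the logit of a value $p$ is
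\begin{equation}\label{eq:logit}
y_t^p=\sum_{v\in\mathcal V_v}z_v\ip{w_p}{w_v},\qquad z=e_{a_j}+c.
\end{equation}
Here $e_v$ denotes a standard basis vector of $\R^{\mathcal V_v}$, and the \emph{crosstalk} is
\begin{equation}\label{eq:crosstalk}
c=\sum_{i\ne j}\beta_is_i,\qquad \beta_i=\ip{u_{q_i}}{u_{q_j}},\qquad
s_i=\begin{cases}e_{a_i}+e_{r_i}&\text{if $i<j$ and $r_i\in\mathcal V_v$},\\ e_{a_i}&\text{otherwise.}\end{cases}
\end{equation}

\subsection{High-Probability Recall}

\begin{lemma}[\textbf{Crosstalk bound}]\label{lem:crosstalk}
Fix the facts, the query order and a query $q_j$ at position $t$. Let $m_t=\frac12N_f+\frac14t$ and $\ell\ge2$. With probability at least $1-40N_fe^{-\ell}$ over the key codes and the padding,
\[
\|c\|_\infty\le\frac{\ell}{\sqrt N}\qquad\text{and}\qquad\|c\|_2^2\le\frac{m_t+3\ell^{5/2}\sqrt{N_f}}{N}.
\]
\end{lemma}

\begin{proof}[\textbf{Proof}]
By $(*)$, the variables $\beta_i$ and $s_i$ for $i\ne j$ are all independent. Each $\beta_i$ is symmetric, has variance $1/N$, and satisfies $\Ex e^{\alpha\sqrt N\beta_i}=\cosh^N(\alpha/\sqrt N)\le e^{\alpha^2/2}$.

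\step{Largest entry.}
For each value $v$, it follows that
\[
\Ex\cosh(\sqrt Nc_v)=\Ex e^{\sqrt Nc_v}\le\prod_{i\ne j}\Ex e^{s_{i,v}^2/2}.
\]
If $a_i\ne v$, then $s_{i,v}\in\{0,1\}$ is nonzero with probability at most $1/V$, so the $i$th factor is at most $e^{1/V}$. If $a_i=v$, which happens for at most one $i$, the factor is at most $e^2$. The product is therefore at most $e^{5/2}<13$ for the $N_f$ answers, and at most $e^{N_f/V}\le1+2N_f/V$ for the other values. Thus
\[
\Ex\sum_v\bigl(\cosh(\sqrt Nc_v)-1\bigr)\le13N_f.
\]
The terms are nonnegative and $\cosh\ell-1\ge e^\ell/3$. By Markov's inequality, the first bound fails with probability at most $39N_fe^{-\ell}$.

\step{Euclidean norm.}
Let $f=\sum_v\min(Nc_v^2,\ell^2)$, which equals $N\|c\|_2^2$ whenever the first bound holds. We have
\[
\Ex f\le N\,\Ex\|c\|_2^2=\sum_{i\ne j}\Ex\|s_i\|_2^2=N_f-1+(j-1)\Bigl(\frac12+\frac2V\Bigr)\le m_t.
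\]
Changing one pair $(\beta_i,s_i)$ affects at most three entries of $c$, so it changes $f$ by at most $3\ell^2$. By Eq.~\ref{eq:bd}, $f$ exceeds $m_t+3\ell^{5/2}\sqrt{N_f}$ with probability at most $e^{-2\ell}$.
\end{proof}

We can now prove the main theorem of~\citep{koren}, with explicit dimensions.

\begin{theorem}[\textbf{Recall with $ND=O(N_f\log V)$}]\label{thm:main}
Consider MQAR with vocabulary size $V$, $N_f$ facts and length $L=4N_f$. Let $0<\delta<1$ and $\ell=\log(80N_f^2/\delta)$, and suppose that
\begin{equation}\label{eq:dims}
N\ge16\ell^2,\qquad N(D-N)\ge200\,(N_f+N+\ell^5)\log(V/\delta).
\end{equation}
Then some single-layer simplified Mamba with dimensions $D$, $N$, $\mathrm{expand}=2$ and $D_{\mathrm{conv}}=2$ answers all $N_f$ queries correctly with probability at least $1-\delta$.

In particular, $ND=O(N_f\log V)$ suffices for every fixed $\delta$, and also for $\delta=(2N_f)^{-\kappa}$ with any fixed $\kappa>0$.
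\end{theorem}

\begin{proof}[\textbf{Proof}]
Fix the facts and the query order, and take the random weights of Sec.~\ref{sec:circuit}.

\step{Keys.}
The bounds of Lem.~\ref{lem:crosstalk} hold for all queries, except with probability $40N_f^2e^{-\ell}=\delta/2$. Fix key codes and padding for which they hold. Since $m_t\le\frac32N_f$ and $2\ell^{5/2}\sqrt{N_f}\le\ell^5+N_f$, every query has
\[
\|c\|_\infty\le\frac14,\qquad \|z\|_2^2\le1+2\|c\|_\infty+\|c\|_2^2\le\frac{3(N_f+N+\ell^5)}{N}\le\frac{d}{64\log(V/\delta)}.
\]

\step{Values.}
By Eq.~\ref{eq:logit} and $(*)$, the error $y_t^p-z_p=\sum_{v\ne p}z_v\ip{w_p}{w_v}$ is a weighted sum of independent signs. Its squared weights add up to at most $\|z\|_2^2/d$, so Eq.~\ref{eq:hoeffding} gives
\[
\Pr\Bigl[\,|y_t^p-z_p|\ge\frac14\,\Bigr]\le2\exp\Bigl(-\frac{d}{32\|z\|_2^2}\Bigr)\le\frac{2\delta^2}{V^2}.
\]
There are at most $V^2/4$ pairs of a query and a value. Except with probability $\delta/2$, all errors are therefore smaller than $\frac14$. Each correct logit is then above $\frac12$, and every other logit is below $\frac12$.

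The total failure probability is at most $\delta$ for every choice of facts and query order. By averaging, some fixed choice of codes fails on a random prompt with probability at most $\delta$.

\step{Dimensions.}
Take $N=\lceil16\ell^2\rceil$ and the least $D$ allowed by Eq.~\ref{eq:dims}. Then $ND=O((N_f+\ell^5)\log(V/\delta))$. For the stated choices of $\delta$, we have $\ell^5=O(N_f)$ and $\log(V/\delta)=O(\log V)$.
\end{proof}

\begin{remark}[\textbf{Other dimensions and precision}]\label{rem:shapes}
For $\delta\ge\exp(-N_f^{1/5})$, the last step gives $ND=O(N_f\log(V/\delta))$, the dependence on $\delta$ found in~\citep[Rem.~4.4]{koren}. Up to constants, Eq.~\ref{eq:dims} is a condition on $ND$ throughout the range $\ell^2\lesssim N\le D$. Indeed, $N(D-N)\ge ND/2$ when $N\le D/2$, and a model with larger $N$ can use just $\lfloor D/2\rfloor$ state coordinates. Finally, rescaling the codes to have entries $\pm1$ multiplies all logits by $Nd$. So all weights can be taken in $\{0,\pm1\}$, and the state then consists of integers of magnitude at most $L$.
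\end{remark}

\section{Probabilistic Scaling Laws}\label{sec:laws}

Thm.~\ref{thm:main} settles the order of $ND$. To follow the transition from failure to success, we keep the circuit and the key codes, and draw the value codes from $\mathcal N(0,I_d)$. Eq.~\ref{eq:logit} and Lem.~\ref{lem:crosstalk} are unaffected. We then combine two standard devices: Gaussian rotation invariance (cf.~\citep{barnfield,lee}), and comparison of all scores with one threshold, as in random coding~\citep{shannon}. Write $\Phi$ for the standard normal distribution function.

\begin{theorem}[\textbf{Recall curve}]\label{thm:curve}
Let $N_f\ge3$ and $N\le D/2$. Put $\ell=2\log N_f$, $b=\sqrt{2\log V}$, and
\[
\lambda_t=\sqrt{\frac{N(D-N)}{m_t+N}},\qquad \varepsilon=\frac{4\ell}{\sqrt N}+\frac{2\ell^{5/2}}{\sqrt{N_f}}.
\]
Over the codes and the padding, the query at position $t$ is answered correctly with probability
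\[
p_t\ge\Phi\bigl((1-\varepsilon)\lambda_t-b\bigr)-\frac{40}{N_f}-\frac3{\ell^2}-\frac1b.
\]
\end{theorem}

\begin{proof}[\textbf{Proof}]
We may assume $\varepsilon<1$, since $\Phi(-b)\le e^{-b^2/2}/b=1/(Vb)$. Fix key codes and padding that satisfy Lem.~\ref{lem:crosstalk}, at a cost of $40/N_f$ in probability.

\step{Law of the logits.}
Let $G$ have columns $w_v$, so that the value logits are $G^\top Gz$. Put $\hat z=z/\|z\|_2$, $P=I-\hat z\hat z^\top$ and $R=\|G\hat z\|_2$. Then
\[
G^\top G\hat z=R^2\hat z+(GP)^\top G\hat z.
\]
The vector $G\hat z\sim\mathcal N(0,I_d)$ is independent of $GP$. Given this vector, the last term has law $\mathcal N(0,R^2P)$. Up to a positive factor, the value logits are therefore distributed as
\[
R\hat z+Pg=\rho\hat z+g,\qquad\rho=R-\ip g{\hat z},
\]
where $g$ is a standard Gaussian vector independent of $R$.

\step{Margin.}
We have $\Ex(\rho-\sqrt d)^2\le\Ex(R^2-d)^2/d+1=3$, so $\rho\ge\sqrt d-\ell$ except with probability $3/\ell^2$. Since $m_t\ge N_f$, Lem.~\ref{lem:crosstalk} gives
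\[
N\|z\|_2^2\le(m_t+N)(1+\gamma),\qquad\gamma=2\ell/\sqrt N+3\ell^{5/2}/\sqrt{N_f}.
\]
Hence entry $a_j$ of $\rho\hat z$ exceeds zero, and every other entry, by at least
\[
\frac{(\sqrt d-\ell)(1-2\ell/\sqrt N)}{\|z\|_2}\ge\Bigl(1-\frac\ell{\sqrt N}\Bigr)\Bigl(1-\frac{2\ell}{\sqrt N}\Bigr)\Bigl(1-\frac\gamma2\Bigr)\lambda_t\ge(1-\varepsilon)\lambda_t,
\]
where we used $d\ge N$. All entries of $g$ are at most $b$, except with probability $V\Phi(-b)\le1/b$. Outside these exceptional events, the answer is correct whenever $g_{a_j}>b-(1-\varepsilon)\lambda_t$. This last event has probability $\Phi((1-\varepsilon)\lambda_t-b)$.
\end{proof}

\begin{remark}[\textbf{AR and MQAR scaling laws}]\label{rem:laws}
Let $N_f\to\infty$ with $\log^2N_f=o(N)$, $N=o(D)$ and $D\le N_f$. Then, uniformly in $t$,
\begin{equation}\label{eq:law}
p_t\ge\Phi\left((1-o(1))\sqrt{\frac{ND}{\frac12N_f+\frac14t}}-\sqrt{2\log V}\right)-o(1).
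\end{equation}
Taking $t=2N_f+1$ gives the AR formula of~\citep[Thm.~4.2]{koren}, and averaging over the queries gives its MQAR formula. In each case some fixed choice of codes does at least as well as the average. The factor $1-o(1)$ can be dropped if $(\varepsilon+N/D)\sqrt{\log V}\to0$. The denominator $m_t+N$ is also the refined one of~\citep[Rem.~4.3]{koren}: it equals $N_f+N$ at $t=2N_f$, and $\frac54N_f+N$ at the midpoint $t=3N_f$.
\end{remark}

\begin{remark}[\textbf{Why $D-N$ appears}]\label{rem:welch}
The derivation in~\citep[App.~F.3]{koren} puts keys and values in orthogonal subspaces of $\R^D$, yet assigns each stored pair the noise variance $1/(ND)$. These choices are compatible only when $N\ll D$. Suppose that $V/2$ unit vectors span $r=o(V)$ dimensions. By Cauchy--Schwarz on the eigenvalues of their Gram matrix, the mean squared inner product of distinct vectors is at least $(1-o(1))/r$~\citep{welch}. If the hashed keys span $r\le N$ dimensions, the values span at most $D-r$. The variance per pair is then at least $(1-o(1))/(r(D-r))$, and $r(D-r)\le N(D-N)$ when $N\le D/2$. Moreover, with no restriction relating $N$ to $D$, the formula of~\citep[Thm.~4.2]{koren} can fail for every choice of weights (App.~\ref{app:wide}).
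\end{remark}

\section{Conclusions}
The recall bound $ND=O(N_f\log V)$ comes from two separate costs. Hashing the keys into $N$ dimensions leaves crosstalk of squared norm $O(N_f/N)$. Reading one of $V/2$ values through this crosstalk takes $O(\log V)$ dimensions per unit of squared norm. Bounding the two costs in turn proves the theorem.

\paragraph{Limitations.}
Thm.~\ref{thm:main} proves~\citep[Thm.~3.2]{koren} in full, for all $N_f\le V/2$. For the approximate formula of~\citep[Thm.~4.2]{koren}, we prove achievability in the regime of Rem.~\ref{rem:laws}. We do not obtain its leading constant when $N$ is comparable to $D$ or when $N=O(\log^2N_f)$. Our constants are not tuned to the small dimensions used in experiments. We do not address training, the full nonlinear model, or multiple layers and heads.

\appendix
\section{A Limit on Trading Embedding Size for State Size}\label{app:wide}

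This appendix supports the last sentence of Rem.~\ref{rem:welch} and is not used elsewhere. It relies on the classical count of sign patterns of hyperplanes (cf.~\citep{cover}).

\begin{lemma}[\textbf{Narrow embeddings fail}]
Consider AR with $V=4N_f$, uniformly random distinct values, and a uniformly random query. If $D^2=o(N_f)$, then the recall probability of the model in Eq.~\ref{eq:model} tends to zero, whatever $N$ and the weights are.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Fix the keys and the last value. For each possible query, the logits are affine functions of the $2D\times2D$ matrix $\sum_{\tau\le2N_f}\hat x_\tau\hat x_\tau^\top$. The list of predictions for the $N_f$ possible queries is thus determined by the signs of $K\le V^3$ affine functions on $\R^r$, where $r=4D^2$. The maximum number $T(K,r)$ of such sign patterns, zeros included, satisfies $T(K,r)\le T(K-1,r)+2T(K-1,r-1)$. By induction it is at most $(2K+1)^r$, so only $N_f^{O(D^2)}$ lists can occur.

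Fix $\eta>0$. A given list matches at least $\eta N_f$ of the remaining values with probability at most $2^{N_f}N_f^{-\eta N_f}$, because each successive value has at least $N_f$ choices. The sum of these probabilities over all lists tends to zero. Hence the recall probability is at most $\eta+o(1)$.
\end{proof}

For $V=4N_f$, $D=\lceil N_f^{0.4}\rceil$ and $N=\lceil N_f^{0.9}\rceil$, we have $N_f\gg N,D$ and $\Phi(\sqrt{ND/N_f}-\sqrt{2\log V})\to1$, while the recall probability tends to zero.

\end{document}
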